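# Recovering the vaccine protection curve from case-only studies with three or more strains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case-only studies identify how vaccine efficacy differs between strains, but not the efficacy against any one strain. We ask what these comparisons reveal when protection against every strain is the same unknown function of a strain-specific immune level, and the levels are known increasing functions of one recorded marker. Unless the strains act as constant shifts on some monotone scale of the marker, we show that the protection curve is identified up to one normalizing constant. For Hölder smoothness $s\ge1$, its pointwise minimax rate is then $n^{-s/(2s+1)}$, as in an unconfounded cohort study. We allow informative strain missingness and arbitrary unmeasured confounding common to all strains. The condition holds for generic triples of strains when the marker range is wide enough. Two strains never attain this rate: they lose at least a factor $(\log n)^{(s+1)/(2s+1)}$, and this factor is sharp. Under a further expansion condition, contrasts between marker ranges admit root-$n$ inference.

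## 1. Introduction

Decisions about boosting and updating vaccines depend on the *protection curve*, which relates the risk of infection to an immune marker or to time since vaccination. The curve is difficult to learn from surveillance. People with different marker values differ in exposure and testing behavior, and the most susceptible leave the risk set first.

Sieve analysis compares strains among infected people (Gilbert, Self and Ashby, 1998), so any factor that multiplies the risk of all strains equally cancels. Van der Laan and Gilbert (2023) developed semiparametric inference for the resulting relative vaccine efficacy in case-only studies with informatively missing strains. They observe that the strain-specific efficacies cannot be determined from such data, and they mention that vaccination status could be replaced by an antibody response. Immunological models, however, tie the strains together: one curve links neutralizing titer to protection, and variants differ in the titer they face (Khoury et al., 2021; Cromer et al., 2022). Under such a model, can relative efficacies alone recover the curve, and at what cost?

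We show that with three strains there is generically no cost in the rate of convergence. The only possible obstruction, for any number of strains, is that they act as constant shifts on some monotone scale. We also find the smallest possible cost with two strains, and give conditions for root-$n$ inference on averages of the curve.

Other approaches to bias in the curve require a comparison group. Andrews, van der Laan and Gilbert (2026) use test-negative controls, Ashby et al. (2025) use infections on which the vaccine has no effect, and Janvin and Stensrud (2024) bound waning using trial data. We use neither non-cases nor an outcome with known vaccine effect. The closest identification arguments are those of Torgovitsky (2015) and D'Haultfœuille and Février (2015) for discrete instruments. They iterate monotone maps to reach a fixed point or a dense orbit, but do not give rates. The closest rate results concern boxcar deconvolution (Johnstone and Raimondo, 2004; Pensky and Sapatinas, 2011), which corresponds to constant shifts and depends on their arithmetic. Our main result covers every configuration that cannot be reduced to shifts, without arithmetic conditions.

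Several of our tools are classical. The estimator combines augmented inverse probability weighting (Robins, Rotnitzky and Zhao, 1994) with optimal recovery (Donoho, 1994). Lemma 1 is a version of a known alternative between invariant measures and branching orbits (Plante, 1975; Ghys, Langevin and Walczak, 1988). We also use standard distortion estimates and Sullivan's expansion argument for ergodicity (see Navas, 2011). The new ingredients are the stability inequalities (3) and (5), and the sharp two-strain bound.

## 2. Problem formulation and population estimand

### 2.1 Setup and data structure

We observe $n$ independent recorded cases $O=(Z,A,W_T,\Delta,\Delta J)\sim P$. Here $Z=(W,T)$ contains baseline covariates and calendar time of infection, and $W_T$ contains post-infection variables such as viral load. The strain $J\in\{0,\dots,K-1\}$ is observed when $\Delta=1$. For a vaccinated case, $A\in I=[0,L]$ is the marker value just before infection. For an unvaccinated case, $A=*$.

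### 2.2 Notation

Write $I^\circ=(0,L)$. Integrals over $\mathcal A=I\cup\{*\}$ use Lebesgue measure plus a unit mass at $*$. Let $\pi(a,z)$ be the density of $A$ given $Z=z$, and define
$$\Pi=P(\Delta=1\mid W_T,A,Z),\qquad \bar\mu_j=P(J=j\mid\Delta=1,W_T,A,Z),$$
$$\mu_j(a,z)=E[\bar\mu_j\mid A=a,Z=z],\qquad \eta_j=\log(\mu_j/\mu_0).$$

Fix $s\ge1$. The Hölder norm $\|\cdot\|_{C^s}$ bounds the derivatives of order less than $s$ and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the highest one. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(I)^{K-1}$, and $\|\cdot\|_{P,4}$ for the $L^4(P)$ norm. Positive constants $c,C$ may change between lines.

### 2.3 The protection curve and model assumptions

Each strain has a *strain map* $\phi_j\in C^\infty(I)$ with $\phi_j'>0$, where $\phi_0(x)=x$. A person with marker $x$ is as protected against strain $j$ as a person with marker $\phi_j(x)$ is against strain $0$. The maps are known or estimated externally, for example from a panel of sera. If $x$ is time since vaccination and the log titer against strain $j$ is $\alpha_j-\beta_jx$, then
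$$\phi_j(x)=(\alpha_0-\alpha_j+\beta_jx)/\beta_0 .$$

Let $\bar I$ be a compact interval containing every $\phi_j(I)$. The protection curve is an unknown function $g\in C^s(\bar I)$, and efficacy against strain $j$ is $VE_j(x)=1-\exp\{g(\phi_j(x))\}$.

**Assumption 1.** *Common protection curve:* An uninfected person with covariates $W$, current marker $A(t)$ and unobserved risk factor $\xi(t)>0$ becomes a recorded case of strain $j$ at rate
$$\xi(t)\,\lambda_j(W,t)\exp\{g(\phi_j(A(t)))\},$$
where the exponent is zero if $A(t)=*$.

The functions $\lambda_j$ are unspecified. The factor $\xi(t)$ represents exposure, frailty and testing behavior, and may depend arbitrarily on vaccination and the marker. It must not depend on the strain.

A constant added to $g$ can be absorbed in $\xi$. Our estimands are therefore contrasts $\tau(g)=\int g\,d\nu$, where $\nu$ is a nonzero finite signed measure on $I$ of total mass zero. The main example is the individual-level log hazard ratio
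$$\tau_{x,x'}(g)=g(x)-g(x').$$

## 3. Nonparametric identification of the protection curve

**Assumption 2.** *Strain is missing at random:* Among recorded cases, $\Delta\perp J\mid W_T,A,Z$.

**Assumption 3.** *Overlap:* For some $\delta>0$, we have $\delta\le\pi\le1/\delta$, $\Pi\ge\delta$ and $\mu_j\ge\delta$.

By Assumption 2, $\mu_j(a,z)=P(J=j\mid A=a,Z=z)$. Averaging the rate in Assumption 1 over those at risk replaces $\xi$ by a factor free of $j$. Hence
$$\mu_j(a,z)=\frac{\lambda_j(z)e^{g(\phi_j(a))}}{\sum_k\lambda_k(z)e^{g(\phi_k(a))}}.\tag{1}$$
Define $D_ju=u\circ\phi_j-u$ on $I$, and $Du=(D_1u,\dots,D_{K-1}u)$. The data identify the log relative efficacies
$$\eta_j(x,z)-\eta_j(*,z)=D_jg(x)=\log\frac{1-VE_j(x)}{1-VE_0(x)}.\tag{2}$$

It remains to invert $D$. Let $\Omega=\bigcup_j\phi_j(I^\circ)$. We call the strain maps *parallel* if there are a nonconstant nondecreasing function $m:\Omega\to\mathbb R$ and constants $c_j$ such that
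$$m(\phi_j(x))=m(x)+c_j\qquad\text{for all }x\in I^\circ\text{ and all }j.$$
Such an $m$ is a *parallel scale*. It need not be continuous.

**Theorem 1.** *Suppose the strain maps are not parallel. For every compact interval $I'\subset I^\circ$ there are $C,h_0>0$ such that*
$$|u(x)-u(x')|\le C\left\{h^s\|u\|_{C^s}+h^{-1/2}\|Du\|_2\right\}\tag{3}$$
*for all $u\in C^s(\bar I)$, $x,x'\in I'$ and $0<h\le h_0$. In particular, under Assumptions 1–3, $g$ is identified on $\Omega$ up to an additive constant.*

Thus the efficacy against one strain at one marker value, supplied for instance by a trial, determines every $VE_j(x)$.

Inequality (3) has the form of the usual bias–variance bound for kernel regression, with $Du$ in place of $u$. To see why it can hold, note that each relative efficacy compares the curve at two points. With one nontrivial map, these comparisons form a path along which errors accumulate. When the maps are not parallel, the comparisons contain a binary tree, and errors average out over its branches.

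## 4. Estimation and inference for the protection curve

### 4.1 Estimation under informative strain missingness

Let $\pi_n,\Pi_n,\mu_{n,j},\bar\mu_{n,j}$ be nuisance estimators, and let $\phi_{n,j}:I\to\bar I$ estimate the strain maps. All are computed from data independent of $O_1,\dots,O_n$. Splitting the sample for this purpose changes only constants in the risk bounds. Define $\eta_{n,j}$ and $D_n$ by substitution, and let
$$Y_{n,j}=\bar\mu_{n,j}+\frac{\Delta}{\Pi_n}\left(1\{J=j\}-\bar\mu_{n,j}\right).$$

For weights $\psi\in L^2(I)^{K-1}$, set $\psi_j(*)=-\int_I\psi_j$. By (2), a one-step estimator of $\langle\psi,Dg\rangle$ is $\theta_n(\psi)=n^{-1}\sum_iH_{n,\psi}(O_i)$, where
$$H_{n,\psi}(O)=\sum_{j\ge1}\left[\int_{\mathcal A}\psi_j(a)\eta_{n,j}(a,Z)\,da+\frac{\psi_j(A)}{\pi_n(A,Z)}\left\{\frac{Y_{n,j}}{\mu_{n,j}(A,Z)}-\frac{Y_{n,0}}{\mu_{n,0}(A,Z)}\right\}\right].$$
We estimate $\tau(g)$ by $\tau_n=\theta_n(\psi_n)$, where $\psi_n$ minimizes, to within a factor of two, the convex criterion
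$$\sup_{\|u\|_{C^s}\le1}\left|\tau(u)-\langle\psi,D_nu\rangle\right|+n^{-1/2}\|\psi\|_2.\tag{4}$$
Its risk is governed by the modulus of continuity
$$\omega_\tau(\varepsilon)=\sup\{\tau(u):\|u\|_{C^s}\le1,\ \|Du\|_2\le\varepsilon\}.$$

**Condition 1.** *Boundedness:* $\|g\|_{C^s}\le C_0$. The estimated probabilities lie in $[0,1]$, and $\pi_n,\Pi_n,\mu_{n,j}$ obey the bounds of Assumption 3.

**Condition 2.** *Nuisance rates:* $E(\mathcal R_n+\|\phi_n-\phi\|_2)^2\le C_0/n$, where
$$\mathcal R_n=\|\mu_n-\mu\|_{P,4}\left(\|\mu_n-\mu\|_{P,4}+\|\pi_n-\pi\|_{P,4}\right)+\|\Pi_n-\Pi\|_{P,4}\|\bar\mu_n-\bar\mu\|_{P,4}.$$

For the lower bound, let $P_u$ be obtained from $P$ by replacing $g$ with $g+u$ in (1). The law of $(A,Z)$, the law of $W_T$ given $(J,A,Z)$, and $\Pi$ are held fixed. Rescaling $\xi$ to preserve the total rate over strains shows that $P_u$ satisfies Assumption 1.

**Theorem 2.** *Suppose Assumptions 1–3 hold, with any strain maps.*

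*(a) Under Conditions 1 and 2, $E|\tau_n-\tau(g)|\le C\,\omega_\tau(n^{-1/2})$.*

*(b) For every $r>0$ there is $c>0$ such that every estimator $\tilde\tau_n$, even one that knows the strain maps, satisfies*
$$\sup_{\|u\|_{C^s}\le r}E_{P_u}|\tilde\tau_n-\tau(g+u)|\ge c\,\omega_\tau(n^{-1/2}).$$

*The constants do not depend on $\tau$ or $n$.*

Condition 2 allows machine-learning estimators that converge at rate $n^{-1/4}$, and root-$n$ estimates of the strain maps. For a concrete example, let $Z$ and $W_T$ be finite-valued, and let the joint density of $(Z,A,W_T,\Delta,J)$ be Lipschitz in the marker and bounded away from zero. Truncated histogram estimators with about $n^{1/3}$ bins then give $E\mathcal R_n^2=O(n^{-4/3})$.

By Theorem 2, $\omega_\tau(n^{-1/2})$ is the minimax rate over any class that contains the family in (b) and on which the conditions hold uniformly. We use "minimax rate" in this sense below.

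### 4.2 Minimax rates and the number of strains

A *move* is one of the maps $\phi_j|_{I^\circ}$ or its inverse. A *chain* is a finite composition of moves, on the open interval where it is defined. The *orbit* of $y\in\Omega$ is the set of its images under chains, and is countable.

**Theorem 3.** *Let $x\ne x'$ be points of $I^\circ$, and let $r_n=\omega_{\tau_{x,x'}}(n^{-1/2})$.*

*(a) If the strain maps are not parallel, then*
$$r_n\asymp n^{-s/(2s+1)}.$$
*The upper bound is uniform for $x,x'$ in compact subsets of $I^\circ$.*

*(b) Let $K=2$. Suppose that $\phi_1(x)\ne x$ and that $x'$ is outside the orbit of $x$. Then*
$$r_n\ge c\,n^{-s/(2s+1)}(\log n)^{(s+1)/(2s+1)}.$$

*(c) If $K=2$ and $\phi_1$ has exactly one fixed point in $I$, at which $\phi_1'\ne1$, then the reverse of the inequality in (b) holds with another constant.*

The rate in (a) is the optimal rate for a directly observed regression function (Stone, 1980). Part (b) shows that at least three strains are needed to attain it across the curve. Section 5 shows that three generically suffice.

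The hypothesis in (a) cannot be dropped, because of the small divisors studied by Johnstone and Raimondo (2004). Let $K=3$ and $\phi_j(x)=x+d_j$, with $0<d_1<L$. By Dirichlet's theorem, for every $N$ there is $1\le k\le N$ with $kd_2/d_1$ within $1/N$ of an integer. The function $u(y)=N^{-s}\cos(2\pi ky/d_1)$ has bounded $C^s$ norm and $\|Du\|_2\le CN^{-s-1}$. The worst rate over pairs in an interval of length $d_1$ is therefore at least of order $n^{-s/(2s+2)}$.

### 4.3 Inference for averaged contrasts

Correlates analyses often compare ranges of the marker. Consider $\tau_w(g)=\int wg$, where $w$ has bounded variation, compact support in $I^\circ$, and integral zero. An example is the difference between the averages of $g$ over two intervals.

**Condition 3.** *Expansion:* Every orbit is dense in $\Omega$. There is a compact interval $U\subset\Omega$ such that, for every $y\in U$, some chain $\gamma$ maps $y$ into the interior of $U$ and has $\gamma'(y)>1$.

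**Theorem 4.** *Under Condition 3, for each such $w$ there is $C$ such that*
$$|\tau_w(u)|\le C\|Du\|_2\qquad\text{for all }u\in C^s(\bar I).\tag{5}$$
*Hence $\omega_{\tau_w}(n^{-1/2})\le Cn^{-1/2}$, and there is $\psi\in L^2(I)^{K-1}$ with $\tau_w(u)=\langle\psi,Du\rangle$ for all $u$.*

*Suppose also that the strain maps are known, Assumptions 1–3 and Condition 1 hold, the four nuisance estimators are consistent in $L^4(P)$, and $\mathcal R_n=o_P(n^{-1/2})$. Then*
$$\sqrt n\{\theta_n(\psi)-\tau_w(g)\}\longrightarrow_d N\left(0,\operatorname{var}H_\psi(O)\right),$$
*where $H_\psi$ is $H_{n,\psi}$ evaluated at the true nuisance functions.*

The sample variance of the $H_{n,\psi}(O_i)$ consistently estimates the limiting variance. We do not claim that this estimator is semiparametrically efficient.

## 5. Application to three strains

Let $K=3$, and suppose $\phi_1(x)>x$ on $I$. There is then a smooth function $b$ with $b'>0$ and $b\circ\phi_1=b+d$ for a constant $d>0$. It is obtained by choosing $b$ between a point and its image and extending by this equation. The model keeps its form on the scale $b$, so we may assume $\phi_1(x)=x+d$. Strains $0$ and $1$ alone do not identify the curve, since any $d$-periodic function can be added to it.

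**Condition 4.** *Marker range:* $\phi_1(x)=x+d$, and the intervals $I^\circ\cap\phi_2^{-1}(I^\circ)$ and $I^\circ\cap\phi_2(I^\circ)$ are both longer than $2d$.

Choose $[x_0,x_0+2d]$ inside the first interval. Let
$$\mathcal N=\{x\in[x_0,x_0+d]:\phi_2(x+d)=\phi_2(x)+d\}$$
be the set on which the two maps commute.

**Theorem 5.** *Suppose Condition 4 holds.*

*(a) If $\phi_2(\mathcal N)$ is disjoint from $\mathcal N+d\mathbb Z$, the strain maps are not parallel. In particular, they are not parallel for a $C^\infty$-open and dense set of the maps $\phi_2$ satisfying Condition 4.*

*(b) If $\phi_2'\ne1$ throughout $I\cap\phi_2^{-1}(I)$, the strain maps are not parallel and Condition 3 holds.*

**Corollary 1.** *Let $\phi_j(x)=a_jx+d_j$, with $0<\phi_j(x)-x<L/3$ on $I$ for $j=1,2$. If*
$$(a_1-1)d_2\ne(a_2-1)d_1,$$
*then pointwise contrasts have minimax rate $n^{-s/(2s+1)}$, and the conclusions of Theorem 4 hold.*

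Additional strains can only decrease the modulus, so these rates also hold when three of the $K$ strains satisfy the corollary.

In the waning example of Section 2.3, the displayed condition says that the three log-titer lines are neither all parallel nor concurrent. Unequal rates of antibody decay are thus a source of information about the curve. The results are asymptotic, and their constants may be large when the maps are nearly parallel. We have not assessed finite-sample performance.

## Appendix A. Proof of the identification result

We use two elementary bounds. First, let the chain $\gamma$ be defined on a compact interval $U$. Telescoping over its moves and changing variables gives
$$\|u\circ\gamma-u\|_{L^2(U)}\le C\|Du\|_2,\qquad \|u\circ\gamma-u\|_{C^s(U)}\le C\|u\|_{C^s},\tag{6}$$
with $C$ depending on $\gamma$. Second, on an interval $B$ of length $h$,
$$\sup_B|F|+h\operatorname{Lip}_B(F)\le C\left\{h^s\|F\|_{C^s(B)}+h^{-1}\int_B|F|\right\}.\tag{7}$$
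This follows by subtracting a Taylor polynomial and using the equivalence of norms on polynomials of degree less than $s$.

Call a compact interval $U\subset\Omega$ *doubling* if two chains defined on $U$ map it onto disjoint subintervals of $U$.

**Lemma 1.** *If the strain maps are not parallel, every orbit meets the interior of a doubling interval.*

*Proof.* The set $\Omega$ is an interval, since otherwise a step function jumping between its components is a parallel scale. The maps have no common fixed point $p\in I^\circ$, since otherwise $1\{y>p\}$ is a parallel scale.

*Step 1: some compact subset of $\Omega$ meets every orbit.* Every orbit meets $I^\circ$. We treat points of $(0,L/2]$; the other half is symmetric.

If the values $\phi_j(0)$ are not all equal, choose $k$ maximizing $\phi_k(0)$. Then $\phi_k([0,L/2])$ is a compact subset of $\Omega$ meeting the orbits of all these points.

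Otherwise all $\phi_j(0)=0$. Choose $\epsilon>0$ so that every move is defined on $(0,\epsilon]$ and maps it into $(0,L/2]$. On $(0,\epsilon]$, the pointwise maximum of all moves is continuous, and it strictly exceeds the identity because there is no common fixed point. Its iterates therefore carry each point into $[\epsilon,L/2]$.

*Step 2: a minimal set.* Call a set invariant if it is a union of orbits. The closure in $\Omega$ of a given orbit is invariant, because moves have open domains. By Step 1 and Zorn's lemma, it contains a minimal nonempty, relatively closed, invariant set $M$. It suffices to find a doubling interval whose interior meets $M$.

By minimality, every orbit in $M$ is dense in $M$. Thus:

$(\dagger)$ If $p\in M$ and an open interval $V$ meets $M$, some chain maps a neighborhood of $p$ into $V$.

If one point of $M$ were isolated, all would be, by $(\dagger)$. Then $M$ would be locally finite, and $m(y')-m(y)=\#(M\cap(y,y'])$ would define a parallel scale. Hence $M$ has no isolated points.

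*Step 3: counting copies.* The argument follows the construction of Haar measure. Fix $p_0\in M$ and, for large integers $r$, let $U_r=[p_0-1/r,p_0+1/r]$. A *copy* of $U_r$ is its image under a chain defined on all of $U_r$. Every copy meets $M$. For $y<y'$ in $\Omega$, let $N_r(y,y')$ be the supremum of the number of disjoint copies contained in $[y,y')$.

Suppose some $N_r(y,y')$ is infinite. Then a sequence of copies of $U_r$ shrinks to a point $p\in M$. Since $p_0$ is not isolated in $M$, the interval $U_r$ contains two disjoint open intervals meeting $M$. By $(\dagger)$ applied to $p$, each contains a copy of $U_r$. Thus $U_r$ is doubling, as required.

Suppose instead that all the counts are finite. At most one of a family of disjoint copies contains a given point. Hence, for $y<y'<y''$,
$$0\le N_r(y,y'')-N_r(y,y')-N_r(y',y'')\le1.\tag{8}$$
Also $N_r(\gamma y,\gamma y')=N_r(y,y')$ for every chain $\gamma$ defined on $[y,y']$.

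Fix $y_0<p_0<y_1$ in $\Omega$, and let $n_r=N_r(y_0,y_1)$. The orbit of $p_0$ has infinitely many points in $(y_0,y_1)$, so $n_r\to\infty$. By $(\dagger)$ and compactness, any $[y,y']\subset\Omega$ splits into finitely many intervals, each of which either misses $M$ or is mapped by a chain into $(y_0,y_1)$. By (8), the ratio $N_r(y,y')/n_r$ is therefore bounded in $r$.

Take limits of these ratios along a fixed free ultrafilter. By (8), the limit is additive over adjacent intervals, so it equals $m(y')-m(y)$ for a nondecreasing function $m$. This function satisfies $m(y_1)-m(y_0)=1$ and
$$m(\phi_j(x'))-m(\phi_j(x))=m(x')-m(x)\qquad(x,x'\in I^\circ).$$
It is a parallel scale, which is a contradiction. ∎

**Lemma 2.** *If $U$ is doubling, then (3) holds for all $x,x'\in U$ and all sufficiently small $h$.*

*Proof.* Let $\gamma_1,\gamma_2$ be the two chains. On $U$, define
$$Qu=\tfrac12(u\circ\gamma_1+u\circ\gamma_2),\qquad F=Qu-u.$$
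With $q=\lceil s\log_2(1/h)\rceil$, we have
$$u=Q^qu-\sum_{k=0}^{q-1}Q^kF.\tag{9}$$

Call the $2^k$ intervals $\gamma_{i_1}\circ\dots\circ\gamma_{i_k}(U)$ the cells of level $k$. They are pairwise disjoint, so their lengths sum to at most $|U|$. Consequently,
$$|Q^qu(x)-Q^qu(x')|\le2^{-q}|U|\operatorname{Lip}(u)\le Ch^s\|u\|_{C^s}.\tag{10}$$

Next, $Q^kF(x)=\int F\,d\rho_k$, where $\rho_k$ puts mass $2^{-k}$ at one point of each cell of level $k$. The intervals $\gamma_1(U)$ and $\gamma_2(U)$ are a positive distance apart, and the derivatives $\gamma_i'$ are bounded below. Hence there is $\kappa\in(0,1)$ such that distinct cells of level $l$ are more than $\kappa^l$ apart. For $l\le k$, an interval of length at most $\kappa^l$ thus has $\rho_k$-mass at most $2^{-l}$. It follows that every interval $B$ satisfies
$$\rho_k(B)\le2^{-k}+2|B|^\beta,\qquad \beta=\log2/\log(1/\kappa).$$
For $k<q$ we have $h\le2^{-k/s}$. Every interval of length at most $2h$ therefore has mass at most $C\vartheta^{2k}$, where $\vartheta=2^{-\min(1,\beta/s)/2}<1$.

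At level $k$, use the bandwidth $h_k=\vartheta^kh$, and define
$$f_k(y)=h_k^{-1}\rho_k([y-h_k,y+h_k]).$$
Then $\int f_k=2$ and $f_k\le C\vartheta^k/h$, so $\|f_k\|_{L^2}\le C\vartheta^{k/2}h^{-1/2}$. Apply (7) on a subinterval of $U$ of length $h_k$ containing each atom of $\rho_k$, and average. By (6) and Cauchy–Schwarz,
$$|Q^kF(x)|\le Ch_k^s\|F\|_{C^s(U)}+C\int_U|F|f_k\le C\vartheta^{ks}h^s\|u\|_{C^s}+C\vartheta^{k/2}h^{-1/2}\|Du\|_2.$$
The same bound holds at $x'$. Summing over $k$ and using (9) and (10) proves the lemma. ∎

*Proof of Theorem 1.* By Lemma 1, each point of $I'$ has a compact interval neighborhood $B$ that some chain $\gamma$ maps into a doubling interval. Lemma 2 bounds the oscillation of $u\circ\gamma$ on $B$ by the right side of (3). By (6) and (7), the same bound holds for $\sup_B|u\circ\gamma-u|$. It therefore holds for the oscillation of $u$ on $B$. Finitely many such neighborhoods cover $I'$, which proves (3).

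If two curves generate the same $P$, their difference satisfies $Du=0$, by (2). Letting $h\to0$ in (3) shows that $u$ is constant on $I^\circ$. Since $u\circ\phi_j=u$, it is constant on $\Omega$. ∎

## Appendix B. Proofs of the risk bounds

**Lemma 3.** *Under Assumptions 1–3 and Condition 1, conditionally on the preliminary estimators,*
$$\operatorname{var}\theta_n(\psi)\le C\|\psi\|_2^2/n,\qquad |E\theta_n(\psi)-\langle\psi,Dg\rangle|\le C\|\psi\|_2\,\mathcal R_n.$$

*Proof.* The variance bound follows from $|H_{n,\psi}|\le C\{\|\psi\|_2+|\psi(A)|\}$ and $\pi\le1/\delta$.

For the bias, iterated expectations give $E[Y_{n,j}\mid A,Z]=\mu_j+e_j$, where
$$e_j=E\left[(\Pi/\Pi_n-1)(\bar\mu_j-\bar\mu_{n,j})\mid A,Z\right].$$
By (2), $\langle\psi,Dg\rangle=\sum_j\int_{\mathcal A}\psi_j(a)\eta_j(a,Z)\,da$. With $t_j=\mu_j/\mu_{n,j}-1$, the bias is therefore
$$\sum_{j\ge1}E\int_{\mathcal A}\psi_j(a)(v_j-v_0)(a,Z)\,da,\qquad v_j=\frac{\pi}{\pi_n}\left(t_j+\frac{e_j}{\mu_{n,j}}\right)-\log(1+t_j).$$
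By boundedness, $|v_j|\le C\{t_j^2+|\pi_n-\pi||t_j|+|e_j|\}$. The inequalities of Jensen and Hölder give $\|v_j\|_{L^2(P)}\le C\mathcal R_n$. The result follows from Cauchy–Schwarz and $\pi\ge\delta$. ∎

*Proof of Theorem 2.* Let $\varepsilon=n^{-1/2}$ and $\zeta_n=\|\phi_n-\phi\|_2$.

(a) Let $\omega_n$ be the modulus defined with $D_n$. We have $\|D_nu-Du\|_2\le C\zeta_n\|u\|_{C^s}$, and $\omega_\tau(t\varepsilon)\le t\,\omega_\tau(\varepsilon)$ for $t\ge1$. Hence
$$\omega_n(\varepsilon)\le(1+C\zeta_n/\varepsilon)\,\omega_\tau(\varepsilon).$$

Give $C^s(\bar I)\times L^2(I)^{K-1}$ the norm $\max(\|u\|_{C^s},\|f\|_2/\varepsilon)$. On the graph of $D_n$, the functional $(u,D_nu)\mapsto\tau(u)$ has norm $\omega_n(\varepsilon)$. By the Hahn–Banach theorem, it extends to a functional $(u,f)\mapsto\tau_0(u)+\langle\psi,f\rangle$ with $\|\tau_0\|+\varepsilon\|\psi\|_2=\omega_n(\varepsilon)$. The value of (4) at this $\psi$ is $\omega_n(\varepsilon)$, so its value at $\psi_n$ is at most $2\omega_n(\varepsilon)$.

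Now write
$$\tau_n-\tau(g)=\{\theta_n(\psi_n)-\langle\psi_n,Dg\rangle\}+\langle\psi_n,Dg-D_ng\rangle+\{\langle\psi_n,D_ng\rangle-\tau(g)\}.$$
By Lemma 3 and the bounds above, the conditional mean absolute error is at most
$$C\{1+\sqrt n(\mathcal R_n+\zeta_n)\}^2\,\omega_\tau(\varepsilon).$$
Take expectations and apply Condition 2.

(b) Given $A=x\in I$ and $Z$, the law of $J$ under $P_u$ is the tilt of its law under $P$ by $e^{u(\phi_J(x))}$. By Hoeffding's lemma, their Kullback–Leibler divergence is at most $\frac12\sum_j\{D_ju(x)\}^2$. The other factors of the likelihood agree, and hiding $J$ cannot increase the divergence. Hence $KL(P,P_u)\le C\|Du\|_2^2$.

If two laws have divergence at most $\alpha$ and parameter values $t$ apart, every estimator has mean absolute error at least $te^{-\alpha}/8$ under one of them (Tsybakov, 2009, Theorem 2.2). Apply this to $P^n$ and $P_{ru}^n$, where $u$ nearly attains $\omega_\tau(\varepsilon)$. ∎

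*Proof of Theorem 3.* Let $\varepsilon=n^{-1/2}$, and write $\phi=\phi_1$ in (b) and (c).

(a) For the upper bound, take $h=\varepsilon^{2/(2s+1)}$ in (3). For the lower bound, take a smooth bump $u$ at $x$ of width $h$ and height $ch^s$. It vanishes at $x'$ for small $h$, and $\|Du\|_2\le C\|u\|_{L^2(\bar I)}$.

(b) Extend $\phi$ to a smooth increasing diffeomorphism of $\mathbb R$ that is the identity outside a compact set. The sequence $\phi^k(x)$, $k\in\mathbb Z$, is monotone, so the extension adds no orbit points in $I^\circ$. Choose a compact interval $B$ centered at $x$ so small that the intervals $B_k=\phi^k(B)$ are disjoint and miss $x'$. Their lengths $l_k$ satisfy $\sum_kl_k<\infty$ and $l_{k+1}\asymp l_k$.

We first bound the distortion of the iterates. For $k>0$,
$$\log(\phi^k)'=\sum_{i=0}^{k-1}\log\phi'\circ\phi^i,$$
and a similar identity with $\phi^{-1}$ holds for $k<0$. The oscillation of this sum on $B$ is at most $C\sum_il_i$, so $(\phi^k)'\asymp l_k$ on $B$. Suppose the derivatives of orders $1,\dots,r$ of every $\phi^i$ are $O(l_i)$ on $B$. Then the corresponding derivatives of the sum are bounded, and so $(\phi^k)^{(r+1)}=O(l_k)$. By induction, after rescaling $B_k$ affinely onto $B$, the maps $\phi^k$ and their inverses have uniformly bounded derivatives of each order. Therefore, for $f$ supported in $B$,
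$$\|f\circ\phi^{-k}\|_{C^s}\le Cl_k^{-s}\|f\|_{C^s}.\tag{11}$$

Let $\chi$ be smooth and supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi(0)=1$. For small $h$, set $q=\lfloor\log_2(|B|/2h)\rfloor$ and
$$f_i(y)=\chi\left(\frac{y-x}{2^ih}\right),\qquad i=1,\dots,q.$$
Let $[k_i^-,k_i^+]$ be the maximal run of consecutive integers containing $0$ on which $l_k\ge2^{-i}l_0$. It is finite. Define
$$u=h^s\sum_{i=1}^q\ \sum_{k=k_i^-}^{k_i^+}f_i\circ\phi^{-k}.$$
Then $u(x)=qh^s$ and $u(x')=0$. By (11), the part of $u$ supported in $B_k$ has $C^s$ norm at most
$$C\sum_{i:\,2^il_k\ge l_0}(2^il_k)^{-s}\le C.$$
The intervals $B_k$ are disjoint, so $\|u\|_{C^s}\le C$.

The inner sums telescope:
$$u\circ\phi-u=h^s\sum_{i=1}^q\left(f_i\circ\phi^{-(k_i^--1)}-f_i\circ\phi^{-k_i^+}\right).$$
By maximality of the run, both $l_{k_i^--1}$ and $l_{k_i^+}$ are of order $2^{-i}$. Thus each of the $2q$ terms has support of length $O(h)$, and each $B_k$ carries a bounded number of terms. Hence $\|Du\|_2^2\le Cqh^{2s+1}$.

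Choose $h$ small with $h^{2s+1}\log(1/h)=\varepsilon^2$. A fixed multiple of $u$ is then admissible for the modulus, and
$$r_n\ge cqh^s\asymp\varepsilon^{2s/(2s+1)}\{\log(1/\varepsilon)\}^{(s+1)/(2s+1)}.$$

(c) Let $p$ be the fixed point. Take $\gamma=\phi$ if $\phi'(p)<1$, and $\gamma=\phi^{-1}$ otherwise. Then $\gamma$ maps $I$ into itself and moves each point toward $p$. The function $F=u\circ\gamma-u$ satisfies (6) on $I$, and $F(p)=0$.

It suffices to bound $|u(x)-u(p)|$ for $x\ne p$. The points $x_k=\gamma^k(x)$ converge monotonically to $p$, with
$$|x_k-p|\asymp|x_k-x_{k+1}|\asymp\gamma'(p)^k,\qquad u(p)-u(x)=\sum_{k\ge0}F(x_k).$$
Let $q\le C\log(1/h)$ be the first index with $|x_q-x_{q+1}|<h$. For $k<q$, apply (7) on the interval of length $h$ extending from $x_k$ toward $x_{k+1}$. These intervals do not overlap, so Cauchy–Schwarz gives
$$\sum_{k<q}|F(x_k)|\le C\left\{qh^s\|u\|_{C^s}+(q/h)^{1/2}\|Du\|_2\right\}.$$
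For the remaining terms, $\sum_{k\ge q}|x_k-p|\le Ch$. By the Lipschitz bound in (7),
$$\sum_{k\ge q}|F(x_k)|\le Ch\operatorname{Lip}_I(F)\le C\left\{h^s\|u\|_{C^s}+h^{-1/2}\|Du\|_2\right\}.$$
The choice of $h$ in (b) gives the result. ∎

## Appendix C. Proof of the root-$n$ result

*Proof of Theorem 4.* By compactness, there are finitely many chains and constants $\kappa>1$, $\epsilon>0$ with the following property. Every interval in $U$ of length at most $\epsilon$ is mapped into $U$ by one of these chains, with derivative at least $\kappa$.

Starting from a compact interval $B=B_0\subset U$, apply such chains to obtain $B_1,B_2,\dots$, stopping at the first $q$ with $|B_q|>\epsilon$. The lengths grow geometrically, so $\sum_k|B_k|\le C$. The logarithm of the derivative of the composite map $B\to B_k$ therefore has uniformly bounded variation. Let $\rho_k$ be the density of the image of the uniform distribution on $B$. Then $\rho_k\asymp1/|B_k|$ on $B_k$, and $\rho_q$ has total variation at most $C$. Applying (6) at each step gives
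$$\left|\frac1{|B|}\int_Bu-\int u\rho_q\right|\le C\sum_{k<q}|B_k|^{-1/2}\|Du\|_2\le C|B|^{-1/2}\|Du\|_2.\tag{12}$$

Subtract a constant so that $\int_Uu=0$, and let $G(y)=\int_{\min U}^yu$ for $y\in U$. Integration by parts gives $|\int u\rho_q|\le C\|G\|_\infty$. Hence (12) implies
$$|G(y)-G(y')|\le C|y-y'|\,\|G\|_\infty+C|y-y'|^{1/2}\|Du\|_2.\tag{13}$$

We claim that $\|G\|_\infty\le C\|Du\|_2$. Otherwise there are functions $u_r$ whose primitives have $\|G_r\|_\infty=1$, while $\|Du_r\|_2\to0$. By (13) and the Arzelà–Ascoli theorem, a subsequence of $G_r$ converges uniformly to a Lipschitz function $G_\infty$. This function has norm one and vanishes at both ends of $U$.

Let $v=G_\infty'$. Then $\int_Ufu_r\to\int_Ufv$ for every $f$ of bounded variation. If a chain $\gamma$ maps a compact interval $B\subset U$ into $U$, a change of variables and (6) give $\int_B(v\circ\gamma-v)=0$. Thus $v\circ\gamma=v$ almost everywhere on $U\cap\gamma^{-1}(U)$.

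Let $y$ be a Lebesgue point of $v$, and let $B$ shrink to $y$. By this invariance,
$$c\int_{B_q}|v-v(y)|\le\int|v-v(y)|\rho_q=\frac1{|B|}\int_B|v-v(y)|\longrightarrow0.$$
Since $|B_q|>\epsilon$, passing to a subsequence shows that $v$ is almost everywhere constant on some interval. Every orbit meets that interval, so $v$ is almost everywhere constant on $U$. This forces $G_\infty=0$, a contradiction. The claim follows.

Finally, cover the support of $w$ by finitely many nonoverlapping compact intervals, each mapped into $U$ by a chain. This is possible because orbits are dense. Push the corresponding pieces of $w$ forward and add them. The result is a function $\tilde w$ of bounded variation on $U$, with integral zero. By (6) and integration by parts,
$$\left|\int wu\right|\le\left|\int\tilde wu\right|+C\|Du\|_2\le C\|G\|_\infty+C\|Du\|_2\le C\|Du\|_2.$$
This proves (5), and the Riesz representation theorem supplies $\psi$.

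For the limit distribution, Lemma 3 makes the conditional bias of $\theta_n(\psi)$ equal to $o_P(n^{-1/2})$. The functions $H_{n,\psi}$ have the square-integrable envelope $C\{\|\psi\|_2+|\psi(A)|\}$. Consistency of the nuisance estimators therefore gives $\|H_{n,\psi}-H_\psi\|_{L^2(P)}=o_P(1)$. By Chebyshev's inequality, applied conditionally,
$$\theta_n(\psi)=\frac1n\sum_{i=1}^nH_\psi(O_i)+o_P(n^{-1/2}).$$
Since $EH_\psi=\tau_w(g)$, the central limit theorem completes the proof. ∎

## Appendix D. Proofs of the three-strain results

*Proof of Theorem 5.* If two subintervals of $I^\circ$ differ by a multiple of $d$, the translation between them is a chain. We use this in both parts.

(a) Suppose $m$ is a parallel scale, and let $S$ be the set of points of $I^\circ$ at which $m$ is not locally constant. The set $S$ is nonempty. Otherwise $m$ would be constant on each $\phi_j(I^\circ)$, and these intervals all meet $I^\circ$. Moves between points of $I^\circ$ preserve $S$.

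For $x$ in a neighborhood of $[x_0,x_0+d]$,
$$m(\phi_2(x+d))=m(x)+c_1+c_2=m(\phi_2(x)+d).$$
If $x\in[x_0,x_0+d]\setminus\mathcal N$, choose $y$ strictly between $\phi_2(x+d)$ and $\phi_2(x)+d$. It stays between them when $x$ is replaced by a nearby $x'$. Monotonicity then gives $m(x')+c_1+c_2=m(y)$, so $x\notin S$. Consequently $S\subset\mathcal N+d\mathbb Z$, and $S$ contains a point $p\in\mathcal N$. But then $\phi_2(p)\in S\subset\mathcal N+d\mathbb Z$, contrary to the hypothesis.

By compactness, the disjointness hypothesis persists under uniformly small changes of $\phi_2$. For density, consider the perturbation $\phi_2(x)+tx+t'$. It adds $td$ to $\phi_2(x+d)-\phi_2(x)-d$. By Sard's theorem, $\mathcal N$ is finite for almost every $t$. The set $\mathcal N$ does not depend on $t'$, so disjointness then fails for at most countably many $t'$.

(b) Here $\mathcal N$ is empty by the mean value theorem, so (a) applies. Let $f=\phi_2$ if $\phi_2'>1$, and $f=\phi_2^{-1}$ otherwise. Then $f$ maps an open interval $V\subset I^\circ$ of length greater than $2d$ into $I^\circ$, with derivative at least some $\kappa>1$.

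Any subinterval of $I^\circ$ of length at most $d$ can be translated into $V$ and expanded by $f$. Repeating this produces an image in $I^\circ$ longer than $d$, and such an interval meets every orbit. Orbits are therefore dense in $I^\circ$, and hence in $\Omega$.

For the second part of Condition 3, take a compact interval $U\subset V$ longer than $d$. For $y\in U$, apply $f$ and then translate $f(y)$ into the interior of $U$. ∎

*Proof of Corollary 1.* Let $e(x)=\phi_1(x)-x$ and $\sigma=(a_1-1)d_2-(a_2-1)d_1$. Direct calculation gives
$$e\circ\phi_1=a_1e,\qquad e\circ\phi_2=a_2e+\sigma.$$
Take $b'=1/e$ on $I\cup\phi_1(I)$, and extend $b$ smoothly with positive derivative. On the scale $b$, the map $\phi_1$ is a translation. Wherever $x$ and $\phi_2(x)$ lie in $I$, the derivative of $\phi_2$ on this scale is
$$\frac{a_2e(x)}{a_2e(x)+\sigma}\ne1.$$

On the original scale, the two intervals in Condition 4 contain $(0,2L/3]$ and $[L/3,L)$. Each therefore contains an interval $[y,\phi_1(\phi_1(y))]$, so Condition 4 holds on the new scale. Theorem 5(b) now allows us to apply Theorems 3(a) and 4. A smooth change of scale alters the Hölder, $L^2$ and variation norms only by constant factors, so their conclusions also hold on the original scale. ∎
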